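# The Price of Allowing for Ambiguity in First Price Auction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a seller can choose a reserve price from first-price bids when bidders have CRRA utility and maxmin preferences. Entry is exogenous, $T$ auctions are observed for each of finitely many (at least two) numbers of bidders, and values have an arbitrary positive continuous density on $[0,1]$. The model is identified, yet its minimax regret equals $1/e$ for every $T$, as it does with no data. Suppose next that the log-likelihood ratio of the pessimistic to the true distribution, as a function of the quantile, is bounded in a Hölder norm of order $\alpha$. The minimax regret is then $T^{-r(\alpha)}$ up to a logarithmic factor. The exponent passes through four regimes, from $1/6$ at $\alpha=0$ to the no-ambiguity value $1/3$ for $\alpha\ge3$. For $\alpha<3$, protection against ambiguity is costly even when there is none. We find all pairs of worst-case regret exponents that one rule can attain with and without ambiguity.

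## 1. Introduction

We study the choice of a reserve price from bid data in first-price auctions with independent private values, where the bidders may not know the valuation distribution. The model is that of Aryal and Kim (2015). Bidders have the maxmin preferences of Gilboa and Schmeidler (1989), as in Lo (1998) and Bose, Ozdenoren, and Pape (2006). Their pessimism is described by a $D$-function, which maps true probabilities to worst-case probabilities.

Aryal and Kim show that bids from two exogenous numbers of bidders identify the valuation distribution, the $D$-function and the coefficient of constant relative risk aversion (CRRA); see also Grundl and Zhu (2015) and Aryal, Grundl, Kim, and Zhu (2018). In their simulations, a *misspecified* model that ignores ambiguity loses about three percent of revenue. A *redundant* model, which allows for ambiguity that is absent, loses almost nothing. They therefore recommend allowing for ambiguity as a matter of course. Can this finding be turned into a guarantee? If not, what does the protection cost?

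We give three answers. Each concerns worst-case regret over valuation distributions with a positive continuous density on $[0,1]$, with no uniform bounds on that density.

First, identification alone gives no guarantee. The minimax regret is exactly $1/e$ whatever the sample size (Proposition 1).

Second, suppose $\log D'$ is bounded in a Hölder norm of order $\alpha$. With $T$ auctions for each number of bidders, the minimax regret lies between constant multiples of $T^{-r(\alpha)}$ and $(\log T/T)^{r(\alpha)}$ (Propositions 2 and 3), where

$$
r(\alpha)=\begin{cases}
1/(6-2\alpha), & 0\le\alpha\le 1/2,\\
1/5, & 1/2\le\alpha\le1,\\
\alpha/(2\alpha+3), & 1\le\alpha\le3,\\
1/3, & \alpha\ge3.
\end{cases}\tag{1}
$$

Without ambiguity the exponent is $1/3$. So, up to logarithms, a Lipschitz likelihood ratio raises the number of auctions needed for regret $\varepsilon$ from $\varepsilon^{-3}$ to $\varepsilon^{-5}$, and a merely bounded one raises it to $\varepsilon^{-6}$. The lower bounds hold for any fixed finite set of numbers of bidders, even if bidders are known to be risk neutral. The upper bounds use only two numbers of bidders and allow an unknown CRRA coefficient bounded away from one.

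Third, for $\alpha<3$ this cost cannot be confined to markets that really are ambiguous. Suppose a rule has regret exponent $r_E>r(\alpha)$ without ambiguity and $r_A$ with it. Then

$$2r_E+3r_A\le1.$$

Apart from $r_E\le1/3$ and $r_A\le r(\alpha)$, there is no other constraint (Proposition 4). In particular, a rule with the optimal exponent $1/3$ without ambiguity has exponent at most $1/9$ with it. For $1/2\le\alpha<3$, a rule with the optimal exponent under ambiguity has no better exponent when ambiguity is absent. This applies to every rule, including Bayes actions whose prior has an atom on the model without ambiguity.

The difficult markets have a group of low-value bidders separated by a near gap from a group of high-value bidders. Just above the gap, bids reveal to first order only the product of the value and the perceived reverse hazard rate. This is where the reserve price has to be set. If the density is bounded above and away from zero and $\alpha\ge1/2$, the exponent $1/3$ is attainable again (Proposition 5). The design of Aryal and Kim has such a density, so our results do not conflict with their simulations.

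Earlier work on rates does not cover this problem. Guerre, Perrigne, and Vuong (2000) obtain optimal rates for smooth valuation densities. Chawla, Hartline, and Nekipelov (2017) estimate counterfactual revenues of rank-based auctions, and Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis (2022) give finite-sample bounds for bid and value distributions. All of them assume correct beliefs when passing from first-price bids to values or revenues. Aryal and Kim (2013) and Kim (2013) treat the reserve price as a statistical decision. We know of no earlier minimax regret bound when the bidders' distortion of beliefs must also be learned. The cube-root rate serves only as our benchmark.

We borrow three ideas. The distributions behind the constant $1/e$ are from Bergemann and Schlag (2008). Huang, Mansour, and Roughgarden (2018) use two-point testing to bound the performance of pricing rules. Brown and Low (1996) use two-point arguments to rule out adaptation.

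Section 2 presents the model, Section 3 the lower bounds, and Section 4 the rules that attain them. Section 5 concludes.

## 2. Model and Regret

Let $N$ be a finite set of at least two integers, each at least $2$. For $n\in N$ write $m=n-1$.

**Assumption 1.** *Values are i.i.d. from a distribution $F_0$ with a positive continuous density $f_0$ on $[0,1]$. Bidders are maxmin, with utility $w^{1-\theta}/(1-\theta)$, where $0\le\theta\le\bar\theta<1$. Their set of distributions contains $F_0$ and has a pointwise smallest element $F^*$, which also has a positive continuous density on $[0,1]$. None of these objects depends on $n$.*

**Assumption 2.** *For each $n\in N$, the seller observes all bids in $T$ independent $n$-bidder auctions without a reserve price. She then chooses a reserve price $\rho\in[0,1]$ for an auction with $n_0\in N$ bidders. Bidders play the symmetric increasing equilibrium.*

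Let $v=F_0^{-1}$ and $D=F^*\circ v$. A *structure* is a triple $S=(v,D,\theta)$. Both $v$ and $D$ are $C^1$ bijections of $[0,1]$ with positive derivative, and $D(\gamma)\le\gamma$. Any such pair can occur: take the set of distributions to be the segment joining $D\circ F_0$ to $F_0$. We write $\mathcal S$ for the set of all structures, and $\mathcal E$ for those without ambiguity, meaning $D(\gamma)\equiv\gamma$.

Put $K=D^{1/(1-\theta)}$ and $h=K'/K$. A bidder at quantile $\gamma$ who bids as quantile $u$ receives an increasing transformation of $(v(\gamma)-b_n(u))K(u)^m$. She therefore behaves as a risk neutral bidder with belief $K$. The bid quantile function $b_n$ and the markup $x_n=v-b_n$ satisfy

$$
x_n(\gamma)=\int_0^\gamma\Big(\frac{K(u)}{K(\gamma)}\Big)^m dv(u),\qquad b_n'=mhx_n,\qquad b_n(0)=0.\tag{2}
$$

Let $G_n$ be the bid distribution. Let $\Pi_S(\rho)$ be expected revenue under $F_0$ with $n_0$ bidders, and let $\Pi_S^*$ be its maximum. The loss from $\rho$ is $L_S(\rho)=\Pi_S^*-\Pi_S(\rho)$. A *rule* $\hat\rho$ is a possibly randomized function of the data. Its regret on a class $\mathcal C$ is

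$$\operatorname{Reg}_T(\hat\rho,\mathcal C)=\sup_{S\in\mathcal C}\mathbb E_S L_S(\hat\rho).$$

With $m_0=n_0-1$, define

$$
R(\gamma)=\Pi_S(v(\gamma)),\qquad W(\gamma)=\int_\gamma^1\Big(\frac{K(\gamma)}{K(u)}\Big)^{m_0}d(u^{n_0}).
$$

Differentiation gives $W'=m_0hW-n_0\gamma^{m_0}$.

**Lemma 1.** *For $0<\gamma\le1$ and $0\le\rho\le v(\gamma)$,*

$$
\Pi_S(\rho)\ge\int_\gamma^1b_{n_0}(u)\,d(u^{n_0})+\big(\rho-b_{n_0}(\gamma)\big)W(\gamma),\tag{3}
$$

*with equality at $\rho=v(\gamma)$. Moreover,*

$$R'=Wv'-n_0\gamma^{m_0}v.\tag{4}$$

*Proof.* Let $\gamma_\rho=F_0(\rho)$. The equilibrium with reserve $\rho$ solves the differential equation in (2) and starts from $\rho$ at $\gamma_\rho$. So a bidder at $u\ge\gamma_\rho$ bids

$$
b_{n_0}(u)+\big(\rho-b_{n_0}(\gamma_\rho)\big)\big(K(\gamma_\rho)/K(u)\big)^{m_0}.\tag{5}
$$

The function $(\rho-b_{n_0})K^{m_0}$ has derivative $(\rho-v)(K^{m_0})'$, which is nonpositive beyond $\gamma_\rho$. Replacing $\gamma_\rho$ by $\gamma$ thus lowers (5), and integrating over $u\ge\gamma$ gives (3). Differentiating the case of equality gives (4). ∎

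The following limiting case shows where identification is weak. It is not used in any proof.

**Example 1 (a gap).** Let half of the bidders have value near $0$ and half have value near $V$. For $\gamma>1/2$ put $t=\int_{1/2}^\gamma h$. In the limit,

$$b_n=V(1-e^{-mt})=mVt-m^2Vt^2/2+\cdots.$$

Lowering $V$ and raising $h$ in the same proportion $\varepsilon$ leaves the first term unchanged, for every $n$. On the first $\ell$ quantiles above the gap, bid densities then change in proportion $\varepsilon\ell$. Detecting the change should take about $\varepsilon^{-2}\ell^{-3}$ auctions.

If $D$ is unrestricted, $t$ can stay small over almost all quantiles.

**Proposition 1.** *Under Assumptions 1 and 2, $\inf_{\hat\rho}\operatorname{Reg}_T(\hat\rho,\mathcal S)=1/e$ for every $T\ge0$.*

*Proof.* Draw $\rho$ from the density $1/\rho$ on $[1/e,1]$. If the highest value is $V$, this earns at least $(V-1/e)_+$ in expectation, while no reserve earns more than $V$. The regret is at most $1/e$.

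For the converse, fix a small $\eta>0$. For each $V\in[1/e,1]$ we define a structure with $\theta=0$. Take a positive continuous $h$ on $(0,1]$ that equals $1/\gamma$ near zero and $\eta/V$ on $[\eta,1-\eta]$. Make it so large on $[1-\eta/2,1]$ that $D(\gamma)=\exp(-\int_\gamma^1h)\le\gamma$ everywhere. Take $v$ between $V-2\eta$ and $V-\eta$ on $[\eta,1-\eta]$. Since $b_n(\eta)$ is an average of $v$ under an atomless measure on $[0,\eta]$, we can also arrange that $b_n(\eta)\le\eta^2$ for all $n\in N$.

On $[\eta,1-\eta]$, equation (2) gives first $b_n=O(\eta)$ and then $b_n'=m\eta(1+O(\eta))$. Hence $G_n$ is within $O(\eta)$ in total variation of the uniform distribution on $[0,m\eta]$, uniformly in $V$. By (5),

$$\Pi_S(\rho)\le\rho\,\mathbf 1(\rho\le V)+O(\eta),\qquad \Pi_S(V-2\eta)\ge V-O(\eta).$$

Let $\mathbb E_0$ denote expectation when the bids are drawn from those uniform distributions. For every $V$, the regret of any rule is at least

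$$V-\mathbb E_0[\hat\rho\,\mathbf 1(\hat\rho\le V)]-O((T+1)\eta).$$

Average over $V$ with $\Pr(V\ge\rho)=1/(e\rho)$ on $[1/e,1]$. The mean of $V$ is $2/e$, and no price earns more than $1/e$. Letting $\eta\to0$ completes the proof. ∎

We therefore bound the distortion. Let $\|\cdot\|_0$ be the supremum norm on $[0,1]$. For $\alpha>0$ and $j=\lceil\alpha\rceil-1$, let $\|f\|_\alpha$ be the largest of $\|f\|_0,\dots,\|f^{(j)}\|_0$ and the Hölder constant of order $\alpha-j$ of $f^{(j)}$. Fix any $M>0$, however small, and put

$$\mathcal S_\alpha=\{S\in\mathcal S:\|\log D'\|_\alpha\le M\}.$$

Here $D'$ is the likelihood ratio of $F^*$ to $F_0$ as a function of the quantile. The classes shrink as $\alpha$ grows, and all contain $\mathcal E$.

Unless stated otherwise, positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $N,\bar\theta,\alpha,M$.

## 3. Lower Bounds

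### 3.1. Two Structures

All the lower bounds on rates come from the following lemma.

**Lemma 2.** *Let $0<\varepsilon\le\ell$, with $\ell$ sufficiently small, and consider any of these cases.*

| Case | Condition | Class of $S$ | Class of $\tilde S$ | $\mathcal I$ |
|---|---|---|---|---|
| A | $\varepsilon\le\ell^{\max(1,\alpha)}$ | $\mathcal E$ | $\mathcal S_\alpha$ | $\varepsilon^2\ell^3$ |
| B | $\varepsilon=\ell$ | $\mathcal E$ | $\mathcal E$ | $\varepsilon^3$ |
| C | $\varepsilon=\ell,\ \alpha<1/2$ | $\mathcal S_\alpha$ | $\mathcal S_\alpha$ | $\varepsilon^{6-2\alpha}$ |

*There are risk neutral structures $S,\tilde S$ in the stated classes, and a price $\rho^\circ$, such that:*

1. *$L_S(\rho)\gtrsim\varepsilon$ for $\rho\le\rho^\circ$, and $L_{\tilde S}(\rho)\gtrsim\ell$ for $\rho\ge\rho^\circ$;*
2. *$\chi^2(G_n\,\|\,\tilde G_n)\lesssim\mathcal I$ for every $n\in N$.*

Case A makes Example 1 exact. Case C also exploits the fact that identification matches quantiles across samples. Its perturbation looks like a shift of the quantile index, of size proportional to $n-1$. When $D'$ is rough, an undetectable shift changes the implied values by much more than its own size.

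*Proof.* Throughout, $\theta=0$ and $o(1)$ refers to $\ell\to0$. Write

$$y=(\gamma-\tfrac12)/\ell,\qquad d=\ell+|\gamma-\tfrac12|,\qquad\mu=c_0\varepsilon/\ell,$$

where $c_0\in(0,1/4]$ is chosen below.

**Step 1: the first structure.** Fix a smooth $\Lambda:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $p\ge0$ with $p(y)=3/|y|$ for $y\le-1$ and $p(y)=0$ for $y\ge0$. Define $v$ by $v(1)=1$ and

$$
(\log v)'=\mu+\Big(1+\frac1\gamma\Big)\Lambda\Big(\frac{1/2-\gamma}{\varepsilon^{3/2}}\Big)+\frac{p(y)}{\ell}.\tag{6}
$$

Near zero, $v$ is $\gamma$ times a smooth positive function, so it is an admissible quantile function.

Let $h=1/\gamma+g$ and $D(\gamma)=\exp(-\int_\gamma^1h)$. In Cases A and B take $g=0$. In Case C take

$$g=\sqrt\varepsilon+c_1\varepsilon^\alpha z(y),$$

where $z\ge0$ is $C^3$, is supported in $[-2,2]$, and satisfies $c_1(|z|+|z'|+|z''|)\le1$. The constants in this step do not depend on $z,c_1,c_0$, which will be chosen in that order.

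Put $q=vh$ and $B(\gamma)=\int_0^\gamma q$. Integrating (6) gives $v\asymp\gamma(\ell/d)^3$ on $(0,1/2]$ and $v\asymp1$ on $[1/2,1]$. Since $h\asymp1/\gamma$, further integration gives $B\asymp vd$ and $\int_0^\gamma hB\lesssim Bd$. Equation (2) reads $b_n'+mhb_n=mq$, so

$$B\asymp vd,\qquad0\le mB-b_n=m\int_0^\gamma hb_n\lesssim Bd.\tag{7}$$

Also $v(\gamma/4)\le\frac34v(\gamma)$, because $(\log v)'(u)\ge1/u$ on $[\gamma/4,\gamma/3]$. Restricting the integral in (2) to $[\gamma/4,\gamma]$ shows that $x_n\asymp v$. Consequently, on $[0.1,1]$,

$$|v'|\lesssim v/d,\qquad|h'|\lesssim1/d,\qquad b_n'\asymp v,\qquad|b_n''|\lesssim v/d.\tag{8}$$

In Case C we also have $|q'|\lesssim q/d$ and $|q''|\lesssim q/d^2$ on this interval.

**Step 2: the perturbation.** Fix a smooth $w\ge0$ that is supported in $[-2,2]$, equals $1$ on $[-1,1]$, and is nonincreasing on $[1,2]$. Define $\omega,\psi,\tilde h,q^\circ$ as follows.

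- Case A: $\omega=2\mu\ell\,w(y)$, $\ \psi=0$, $\ \tilde h=he^\omega$, $\ q^\circ=q$.
- Case B: $\omega=2\mu\ell\,w(y)$, $\ \psi=0$, $\ \tilde h=h$, $\ q^\circ=qe^{-\omega}$.
- Case C: $\tilde h=h-(\psi q)'/B$, $\ \omega=\log(\tilde h/h)$, $\ q^\circ=q$. Here $\psi=\tau\psi_0$ with $\tau=\varepsilon^{3-\alpha}$, and $\psi_0$ is a fixed smooth function supported in $[0.2,0.7]$ and equal to $1$ on $[0.4,0.6]$.

In each case $q^\circ/\tilde h=ve^{-\omega}$. We claim that the constants can be chosen so that

$$
\omega(\tfrac12+\ell)\ge2\mu\ell,\qquad(\log v)'-\omega'\ge\mu/2\ \text{ on }(0,1],\qquad|\omega'|\le\tfrac14\ \text{ on }[\tfrac12,1].\tag{9}
$$

In Cases A and B, $\omega'=2\mu w'(y)$ is positive only for $-2\le y\le-1$, where $p/\ell\ge1/\ell$. So (9) holds when $c_0$ is small.

In Case C, $e^\omega=1-Q$ with $Q=(\psi q)'/(Bh)$. By Step 1,

$$|Q|\lesssim\tau/d^2=o(1),\qquad|Q'|\lesssim\tau/d^3.\tag{10}$$

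For $y\le-1$ this gives $|\omega'|=o(1/d)$, whereas $p/\varepsilon\ge3/d$. For $y\ge2$, the derivatives $h',q',q''$ are bounded, so $|\omega'|\lesssim\tau/d^2=o(1)$.

For $-1\le y\le2$ we have $\psi=\tau$ and $Q=Q_1+Q_2$, where

$$
Q_1=c_1\varepsilon\,Uz'(y),\qquad U=\frac{\varepsilon v}{Bh},\qquad Q_2=\frac{\tau v}{B}\Big[(\log v)'-\frac1{\gamma^2h}\Big].
$$

Since $p\ge0$ has a bounded second derivative on $\mathbb R$, we have $|p'|\lesssim\sqrt p$. Therefore

$$
|Q_2'|\lesssim\varepsilon^{1-\alpha}(1+p/\varepsilon)+\varepsilon^{1/2-\alpha}+\varepsilon^{-\alpha}|p'|\lesssim\varepsilon^{1/2-\alpha}(1+p/\varepsilon).
$$

On the same range, $U\asymp1$ and $\varepsilon|U'|\le A_0U$, with $A_0$ independent of $z,c_1,c_0$. Choose an integer $j\ge\max(4,3A_0+1)$, and choose $z$ with $z(y)=(2-y)_+^j$ for $y\ge-1$. Then $z''\ge A_0|z'|$ on $[-1,2]$, so

$$0\le Q_1'=c_1(Uz''+\varepsilon U'z')\le Cc_1.$$

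Now $-\omega'=Q'/(1-Q)$, and $\mu=c_0$ is constant. The last two assertions of (9) follow when $c_1$ is small. At $y=1$ we have $Q_1=-jc_1\varepsilon U$ and $Q_2=O(\tau/\varepsilon)=o(\varepsilon)$. The first assertion follows when $c_0$ is a small enough multiple of $c_1$.

**Step 3: the $D$-functions are admissible.** If $h=1/\gamma+g$ with $g\ge0$, then

$$D(\gamma)=\gamma e^{-\int_\gamma^1g}\le\gamma,\qquad\log D'(\gamma)=\log(1+\gamma g)-\int_\gamma^1g.$$

It suffices to check that $g$ and $\tilde g=\tilde h-1/\gamma$ are nonnegative and small in $\|\cdot\|_\alpha$. Case B is trivial. In Case A, $\tilde g\ge0$ and $\|\tilde g\|_\alpha\le Cc_0\varepsilon\ell^{-\alpha}\le Cc_0$.

In Case C, $\|g\|_\alpha\le Cc_1+o(1)$. By (10), $\tilde g-g=-hQ$ is $O(\varepsilon^{1-\alpha})=o(\sqrt\varepsilon)$, so $\tilde g\ge0$. The derivative of $\tilde g-g$ is $O(\varepsilon^{-\alpha})$, so interpolation gives $\|\tilde g-g\|_\alpha\lesssim\varepsilon^{1-2\alpha}=o(1)$.

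We now fix $c_1$ and $c_0$ small enough for Steps 2 and 3. In all cases $\int_0^1g$ and $\int_0^1\tilde g$ are $o(1)$.

**Step 4: matching the highest bids.** A difference in the upper end of the bid support would be easy to detect (Hirano and Porter, 2003), so we remove it. Set

$$\tilde v=(q^\circ+\zeta)/\tilde h,$$

where $\zeta$ is supported in $[0.8,0.9]$ and is chosen below. Let $\tilde b_n$ be given by (2). Put $\phi_0(\gamma)=\gamma+m\psi(\gamma)$ and $Z=\tilde b_n-b_n\circ\phi_0$. Then $Z=0$ on $[0,0.2]$, and

$$
Z'+m\tilde hZ=m(\xi_n+\zeta),\qquad\xi_n:=q^\circ-\phi_0'\cdot\big((q-hb_n)\circ\phi_0\big)-\tilde h\cdot(b_n\circ\phi_0).\tag{11}
$$

Let $\kappa(\gamma)$ equal $\varepsilon\ell^2/d$ in Case A, $\varepsilon\ell/d$ in Case B, and $\tau$ in Case C. Then $\kappa=o(1)$ uniformly and $\int_0^1\kappa^2\lesssim\mathcal I$. We claim that

$$|\xi_n|\lesssim\kappa v,\qquad\int_0^\gamma|\xi_n|\lesssim\kappa vd.\tag{12}$$

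In Cases A and B, $\xi_n$ is supported on $|y|\le2$. It equals $(1-e^\omega)hb_n=O(\varepsilon\ell)$ in Case A and $(e^{-\omega}-1)q=O(\varepsilon)$ in Case B. Since $v\asymp1$ for $y\ge-2$, (12) follows.

In Case C, $\xi_n$ is supported in $[0.2,0.7]$, and

$$
\xi_n=\big[q-\phi_0'\,(q\circ\phi_0)\big]+(b_n\circ\phi_0)\big[\phi_0'\,(h\circ\phi_0)-h\big]+\frac{b_n\circ\phi_0}{B}(\psi q)'.
$$

By Taylor's theorem, the first term is $-m(\psi q)'+O(\tau^2v/d^2)$. The second is $O(vd\cdot\tau/d)$. In the third, (7) and (8) give $(b_n\circ\phi_0)/B=m+O(d+\tau/d)$, while $(\psi q)'=O(\tau v/d)$. The terms $m(\psi q)'$ cancel, for every $n$ at once. As $\tau\le d^2$, what remains is $O(\tau v)$. Its integral is $O(\tau B)=O(\tau vd)$, which proves (12).

By (11), $Z(1)=0$ for all $n\in N$ if and only if

$$\int_0^1\tilde D^{\,n-1}(\xi_n+\zeta)=0\qquad(n\in N).$$

Take $\zeta=\zeta_0(\gamma)\sum_{n\in N}a_n\gamma^{n-1}$, where $\zeta_0\ge0$ is a fixed nonzero smooth function supported in $[0.8,0.9]$. Since $\tilde D(\gamma)\to\gamma$ uniformly, the matrix of this linear system converges to a positive definite Gram matrix. There is thus a solution with $|\zeta|+|\zeta'|\lesssim\kappa(1)=o(\mu)$.

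By (9), $\tilde v=ve^{-\omega}+\zeta/\tilde h$ has positive derivative, and $(\log\tilde v)'\le1$ on $[1/2,1]$. It agrees with $v$ near $0$ and $1$. So $\tilde S=(\tilde v,\tilde D,0)$ lies in the required class.

**Step 5: the bid distributions.** Since the bid supports agree, $\phi=b_n^{-1}\circ\tilde b_n$ is an increasing $C^1$ bijection of $[0,1]$. It is the identity on $[0,0.2]$. A change of variables gives

$$\chi^2(G_n\,\|\,\tilde G_n)=\int_0^1(\phi'-1)^2.$$

On $[0.2,1]$, (11) and (12) give $|Z|\lesssim\kappa vd$ and $|Z'|\lesssim\kappa v$. By (8), $b_n'\asymp v(\gamma)$ at all points of $[0,1]$ within $d/10$ of $\gamma$. As $|\phi_0-\gamma|=o(d)$ and $\kappa=o(1)$, it follows that $|\phi-\phi_0|\lesssim\kappa d$. Using (8) again,

$$\phi'=\frac{\phi_0'\,(b_n'\circ\phi_0)+Z'}{b_n'\circ\phi}=1+O(\kappa).$$

This proves part 2.

**Step 6: the losses.** Put $\rho^\circ=v(1/2)e^{-\mu\ell}$. Since $\int g=o(1)$, we have $W=(1+o(1))\,n_0\gamma^{m_0}(1-\gamma)$ uniformly. The same holds for $\tilde W$.

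On $(0,1/2-\varepsilon^{3/2}]$ we have $(\log v)'\ge3$, so (4) gives $R'\ge Wv'/6$. On the rest of $(0,1/2]$ we have $R'\ge Wv'-n_0$. Moreover $F_0(\rho^\circ)\ge1/4$, because $v(1/4)=O(\ell^3)$. Hence for $\rho\le\rho^\circ$,

$$
L_S(\rho)\ge\frac16\int_{F_0(\rho^\circ)}^{1/2}W\,dv-n_0\varepsilon^{3/2}\ge c\big(v(1/2)-\rho^\circ\big)-n_0\varepsilon^{3/2}\gtrsim\varepsilon.
$$

On $[1/2,1]$, the bound $(\log\tilde v)'\le1$ and (4) give $\tilde R'\le-c$. By (9), $\tilde v(1/2+\ell)\le\rho^\circ$. So for $\rho\ge\rho^\circ$,

$$L_{\tilde S}(\rho)\ge\tilde R(1/2)-\tilde R(1/2+\ell)\gtrsim\ell.\qquad∎$$

### 3.2. Regret

**Proposition 2.** *Under Assumptions 1 and 2, for $\alpha\ge0$ and all large $T$, every rule satisfies*

$$\operatorname{Reg}_T(\hat\rho,\mathcal S_\alpha)\gtrsim T^{-r(\alpha)},\qquad\operatorname{Reg}_T(\hat\rho,\mathcal E)\gtrsim T^{-1/3}.$$

*Proof.* Take the structures of Lemma 2 with $T\mathcal I\le1$. The Kullback–Leibler divergence is additive over independent bids and is at most $\chi^2$ for each bid. The divergence $\mathrm{KL}$ between the two samples is therefore bounded. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Applied to the test $\{\hat\rho\le\rho^\circ\}$, this gives

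$$\frac{\mathbb E_SL_S(\hat\rho)}{\varepsilon}+\frac{\mathbb E_{\tilde S}L_{\tilde S}(\hat\rho)}{\ell}\ge c.\tag{13}$$

For $\mathcal E$, and hence for $\alpha\ge3$, use Case B with $\varepsilon=T^{-1/3}$. Otherwise let $\varepsilon=T^{-r(\alpha)}$. Use Case C if $\alpha<1/2$, and Case A with $\ell=\varepsilon^{1/\max(1,\alpha)}$ if $1/2\le\alpha<3$. ∎

## 4. Reserve Price Rules

Our rules find a structure that fits the bids and then shade its optimal reserve price. Fix $n_1<n_2$ in $N$, one of them equal to $n_0$. We write $b_j,x_j,m_j,G_j$ for the objects associated with $n_j$.

### 4.1. Stability

Call two structures *$\delta$-close* if $\big|\sqrt{G_j(I)}-\sqrt{\tilde G_j(I)}\big|\le\delta$ for $j=1,2$ and all intervals $I\subset\mathbb R$. Given $S$ and $\varepsilon$, let $\gamma$ be the smallest maximizer of $R$ on $[\sqrt\varepsilon,1]$. Put $\sigma=\gamma(1-\gamma)$ and

$$\rho_\varepsilon(S)=\big(v(\gamma)-A\varepsilon/\sigma\big)_+,$$

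where $A$ is a sufficiently large constant.

**Lemma 3.** *Let $0\le\alpha\le3$ and $a=\min(\alpha,1/2)$. Let $S\in\mathcal S_\alpha$ and $\tilde S\in\mathcal S_0$ be $\delta$-close. Suppose that $\varepsilon$ is sufficiently small, that $\varepsilon\le\ell\le1$, and that*

$$\delta\le\min\big(\varepsilon\ell^{2-a},\ \varepsilon^{2-a}\big).\tag{14}$$

*(i) Then $\Pi_{\tilde S}(\rho_\varepsilon(S))\ge\Pi_S^*-C\ell$.*

*(ii) If also $\alpha\ge1$, $\tilde S\in\mathcal S_\alpha$ and $\ell^\alpha\le\varepsilon$, then $\Pi_{\tilde S}(\rho_\varepsilon(S))\ge\Pi_S^*-C\varepsilon$.*

*Proof.* In this proof $\gamma$ is the fixed maximizer and $u$ is the variable. Put

$$k(u)=uh(u)=\frac{D'(u)}{(1-\theta)\int_0^1D'(us)\,ds}.$$

On $\mathcal S_\alpha$ we have $\|k\|_\alpha\lesssim1$. Both structures satisfy $k\asymp1$ and $K(u)/K(s)\lesssim u/s$ for $u\le s$. Hence both satisfy

$$b_j'(u)\lesssim1/u,\qquad W(u)\lesssim u(1-u),\qquad|W'|\lesssim1.$$

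Note that (14) implies $\delta\le\varepsilon^{3/2}$ and $\delta\le\varepsilon\ell$.

By (4), $\Pi_S^*\le R(\gamma)+\varepsilon$. If $\sigma<6\varepsilon$, then $1-\gamma<12\varepsilon$, so $R(\gamma)\lesssim\varepsilon$ and there is nothing to prove. Otherwise let $\lambda=\min(\ell,\sigma/6)\ge\varepsilon$. Checking the two possible values of $\lambda$ in (14) gives

$$\delta\lambda^{a-2}\lesssim\varepsilon/\sigma,\qquad\delta(1-\gamma)/\lambda\lesssim\varepsilon.\tag{15}$$

**Step 1: bids just above the optimum.** Let $t\in[\varepsilon,\lambda]$ and $I_t=[\gamma+t,\gamma+2t]$. For $u\in[\gamma,\gamma+3t]$ we have $u\asymp\gamma$ and $1-u\asymp1-\gamma$. Restricting the integral defining $W(u)$ to $[u,u+\sigma/2]$ gives $W(u)\gtrsim\gamma^{m_0}\sigma$. Since $R(\gamma+3t)\le R(\gamma)$, integrating (4) yields

$$v(\gamma+3t)-v(\gamma)\lesssim t/\sigma.$$

Optimality thus supplies the regularity that we did not assume of $v$. In particular, the oscillation of $b_j'=m_jx_jk/u$ on $[\gamma,\gamma+3t]$ is at most $C(t/\sigma+t^a)/\gamma$.

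Let $E_j=\tilde b_j-b_j$ and $\phi_j=G_j\circ\tilde b_j$. Closeness gives $|G_j(I)-\tilde G_j(I)|\le2\delta\sqrt{\tilde G_j(I)}+\delta^2$. Apply this to half-lines and to intervals with endpoints in $\tilde b_j(I_t)$. On $I_t$, the function $\phi_j(u)-u$ then has size $O(\delta\sqrt\sigma)$ and oscillation $O(\delta\sqrt t)$.

Hence $\phi_j(I_t)\subset[\gamma,\gamma+3t]$ and $\tilde b_j=b_j\circ\phi_j$ on $I_t$. By the mean value theorem, $|E_j|\lesssim\delta\sqrt\sigma/\gamma$ on $I_t$, and

$$\operatorname{osc}_{I_t}E_j\lesssim\frac\delta\gamma\Big[\sqrt t+\sqrt\sigma\,(t/\sigma+t^a)\Big].$$

Since $t\le\sigma\le\gamma$ and $a\le1/2$, we conclude that

$$\operatorname{osc}_{I_t}E_j+\int_{I_t}|E_j|\tilde h\lesssim\delta t^a/\gamma.\tag{16}$$

We also have

$$|E_j|\lesssim\delta/\gamma\le\varepsilon\quad\text{on }[\gamma,1].\tag{17}$$

On $[\gamma,1-4\delta]$ this follows from $|\phi_j(u)-u|\le3\delta$ and the mean value theorem. On $[1-4\delta,1]$, both bid functions have bounded derivatives.

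**Step 2: beliefs.** Put $\Delta=b_2-b_1$. Equation (2) gives $\Delta h=b_1'/m_1-b_2'/m_2$, which is the identifying equation of Aryal and Kim (2015). Subtracting it from its counterpart for $\tilde S$ gives

$$\Delta(\tilde h-h)=E_1'/m_1-E_2'/m_2-(E_2-E_1)\tilde h.\tag{18}$$

By (2),

$$\Delta(u)K(u)^{m_1}=\int_0^uK(s)^{m_1}\Big[1-\Big(\frac{K(s)}{K(u)}\Big)^{m_2-m_1}\Big]dv(s),$$

which is positive and increasing in $u$. Let $X=x_1(\gamma)$. Restrict the integral to $s\le\gamma$ and use $1-K(\gamma)/K(\gamma+\lambda)\gtrsim\lambda/\gamma$. This shows that

$$Y(u):=\frac{XK(\gamma)^{m_1}}{\Delta(u)K(u)^{m_1}}\ \text{ is decreasing, and }\ Y\lesssim\frac\gamma\lambda\ \text{ on }[\gamma+\lambda,1].\tag{19}$$

Write $\|\cdot\|_{BV}$ for the supremum norm plus the total variation. On $I_\lambda$, (19) gives $\|X/\Delta\|_{BV}\lesssim\gamma/\lambda$. For a function $\eta$ of bounded variation on $I_\lambda$, multiply (18) by $\eta X/\Delta$ and integrate by parts. By (16) and (15),

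$$X\Big|\int_{I_\lambda}\eta\,(\tilde h-h)\Big|\lesssim\|\eta\|_{BV}\,\delta\lambda^{a-1}\lesssim\|\eta\|_{BV}\,\frac{\lambda\varepsilon}\sigma.\tag{20}$$

In case (ii) this has a pointwise version. Taking $\eta(u)=u\mathbf 1_J(u)$ gives $|\int_JX(\tilde k-k)|\lesssim\lambda\varepsilon/\sigma$ for every interval $J\subset I_\lambda$. On $[\gamma,\gamma+3\lambda]$, the function $X(\tilde k-k)$ is within $C\lambda^\alpha\le C\varepsilon$ of a polynomial $P$ of degree at most two. For such polynomials, rescaling and the equivalence of norms give

$$\sup_{[\gamma,\gamma+3\lambda]}|P|\lesssim\lambda^{-1}\sup_{J\subset I_\lambda}\Big|\int_JP\Big|.$$

So in case (ii),

$$X|\tilde k-k|\lesssim\varepsilon/\sigma\quad\text{on }[\gamma,\gamma+3\lambda].\tag{21}$$

**Step 3: values.** Let $z(u)=(v(\gamma)-b_1(u))_+$ for $u\ge\gamma$. This function is nonincreasing and satisfies $0\le z\le\min(X,x_1)$. We have $\tilde v-v(\gamma)\ge\tilde x_1+E_1-z$ and $\tilde x_1\tilde h=x_1h+E_1'/m_1$. Together these give

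$$\big(\tilde v-v(\gamma)\big)\tilde h\ge E_1'/m_1+E_1\tilde h-z(\tilde h-h).$$

Integrate over $I_t$, where $\int_{I_t}\tilde h\asymp t/\gamma$. The monotonicity of $\tilde v$ and (16) give

$$\tilde v(\gamma+2t)\ge v(\gamma)-C\delta t^{a-1}-\frac{C\gamma}t\Big|\int_{I_t}z(\tilde h-h)\Big|.\tag{22}$$

Here $\delta t^{a-1}\le\varepsilon$ by (14). In case (i), take $t=\lambda$ and use (20) with $\eta=z/X$. In case (ii), take $t=\varepsilon$ and use (21). Either way, the last term of (22) is $O(\varepsilon/\sigma)$. We keep this choice of $t$ from now on. For $A$ large enough,

$$\rho_\varepsilon(S)\le\tilde v(\gamma+2t).\tag{23}$$

**Step 4: the function $W$.** The differential equations for $W$ and $\tilde W$ give

$$\tilde W(\gamma)-W(\gamma)=-m_0\int_\gamma^1\Big(\frac{K(\gamma)}{K(u)}\Big)^{m_0}\tilde W(u)\,(\tilde h-h)(u)\,du.$$

Multiply by $X$. The interval $[\gamma,\gamma+\lambda]$ contributes $O(\lambda)$ in case (i), and $O(\varepsilon)$ in case (ii) by (21).

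On $[\gamma+\lambda,1]$ the integrand becomes $\eta\Delta(\tilde h-h)$, where

$$\eta=Y\cdot\big(K(\gamma)/K\big)^{m_0-m_1}\,\tilde W.$$

Since $m_0\ge m_1$, (19) and the bounds on $\tilde W$ give $\|\eta\|_{BV}+\sup\eta\tilde h\lesssim(\gamma/\lambda)(1-\gamma)$. By (18), (17) and integration by parts, this interval contributes $O(\delta(1-\gamma)/\lambda)$. That is $O(\varepsilon)$ by (15). Therefore

$$X\,|\tilde W(\gamma)-W(\gamma)|\lesssim t.\tag{24}$$

**Step 5: revenue.** Let $\gamma'=\gamma+2t$. By (23) we may apply (3) to $\tilde S$ at $\gamma'$. By (17),

$$\int_{\gamma'}^1\tilde b_{n_0}\,d(u^{n_0})\ge\int_\gamma^1b_{n_0}\,d(u^{n_0})-Ct,\qquad\rho_\varepsilon(S)-\tilde b_{n_0}(\gamma')\ge x_{n_0}(\gamma)-Ct/\sigma.$$

Now use $\tilde W(\gamma')\lesssim\sigma$, $|\tilde W'|\lesssim1$, $x_{n_0}(\gamma)\le X$ and (24). We obtain

$$\Pi_{\tilde S}(\rho_\varepsilon(S))\ge\int_\gamma^1b_{n_0}\,d(u^{n_0})+x_{n_0}(\gamma)W(\gamma)-Ct=R(\gamma)-Ct.$$

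Since $R(\gamma)\ge\Pi_S^*-\varepsilon$, both parts follow. ∎

### 4.2. The Minimax Rate

Let $\hat G_j$ be the empirical distribution of the first bidder's bid in the $T$ auctions with $n_j$ bidders, and put $\delta=12\sqrt{\log T/T}$. We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). For intervals, they state that each of

$$\sup_I\frac{G_j(I)-\hat G_j(I)}{\sqrt{G_j(I)}}\qquad\text{and}\qquad\sup_I\frac{\hat G_j(I)-G_j(I)}{\sqrt{\hat G_j(I)}}$$

exceeds a number $s>0$ with probability at most $4(2T+1)^2e^{-Ts^2/4}$. So, with probability $1-O(T^{-2})$,

$$\Big|\sqrt{G_j(I)}-\sqrt{\hat G_j(I)}\Big|\le\delta/3\quad\text{for all intervals }I\text{ and }j=1,2.\tag{25}$$

Say that a structure *fits* if its bid distributions satisfy (25) with $2\delta/3$ in place of $\delta/3$. For a class $\mathcal C$, fix a sequence in $\mathcal C$ whose pairs $(G_1,G_2)$ are dense in total variation among those of $\mathcal C$. Such a sequence exists because $L^1$ is separable.

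Let $\hat S(\mathcal C)$ be the first member of the sequence that fits, if there is one. On the event (25), $\hat S(\mathcal C)$ exists whenever the truth lies in $\mathcal C$, and every structure that fits is $\delta$-close to the truth.

**Proposition 3.** *Under Assumptions 1 and 2, for $\alpha\ge0$ and all large $T$ there is a rule with*

$$\operatorname{Reg}_T(\hat\rho,\mathcal S_\alpha)\lesssim(\log T/T)^{r(\alpha)}.$$

*In particular, regret of order $(\log T/T)^{1/3}$ is attainable on $\mathcal E$.*

*Proof.* Since the classes are nested, we may assume $\alpha\le3$. Let $\varepsilon=\delta^{2r(\alpha)}$ and $\ell=\varepsilon^{1/\max(1,\alpha)}$. By (1), $\delta=\varepsilon\ell^{2-a}\le\varepsilon^{2-a}$, so (14) holds. Choose $\hat\rho=\rho_\varepsilon(\hat S)$ with $\hat S=\hat S(\mathcal S_\alpha)$, and $\hat\rho=0$ if $\hat S$ does not exist.

Let $S_0$ be the truth. On the event (25), apply Lemma 3 in both directions, using part (i) if $\alpha\le1$ and part (ii) otherwise. This gives

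$$\Pi_{S_0}(\hat\rho)\ge\Pi^*_{\hat S}-C\varepsilon,\qquad\Pi^*_{\hat S}\ge\Pi^*_{S_0}-C\varepsilon.\tag{26}$$

Off that event the loss is at most one. ∎

### 4.3. The Redundant and the Misspecified Model

Call a pair $(r_E,r_A)$ of positive numbers *attainable* if a single sequence of rules satisfies

$$\operatorname{Reg}_T(\hat\rho_T,\mathcal E)\le T^{-r_E+o(1)}\quad\text{and}\quad\operatorname{Reg}_T(\hat\rho_T,\mathcal S_\alpha)\le T^{-r_A+o(1)}.$$

**Proposition 4.** *Under Assumptions 1 and 2, for $\alpha\ge0$, the pair $(r_E,r_A)$ is attainable if and only if $r_E\le1/3$, $r_A\le r(\alpha)$, and*

$$r_E\le r(\alpha)\qquad\text{or}\qquad2r_E+3r_A\le1.$$

*Proof.* We begin with necessity. The first two conditions follow from Proposition 2. Suppose $r_E>r(\alpha)$, so that $\alpha<3$. If $r_E\le1/5$, then $r_A<r_E$ already gives $2r_E+3r_A\le1$.

Otherwise let $\beta=\max(1,\alpha)$, and take any $s$ with

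$$\frac{\beta}{2\beta+3}=\max\{r(\alpha),1/5\}<s<r_E.$$

Put $\varepsilon=T^{-s}$ and $\ell=T^{-(1-2s)/3}$. Then $\ell\to0$, $\varepsilon\le\ell^\beta$ and $T\varepsilon^2\ell^3=1$, so (13) holds for Case A. Its first term tends to zero, because $S\in\mathcal E$ and $s<r_E$. Hence $\operatorname{Reg}_T(\hat\rho_T,\mathcal S_\alpha)\gtrsim\ell$ for large $T$, and $r_A\le(1-2s)/3$. Now let $s\uparrow r_E$.

We turn to sufficiency. If $r_E\le r(\alpha)$, use Proposition 3. Otherwise put $\varepsilon=\delta^{2r_E}$. If $\hat S=\hat S(\mathcal E)$ exists, choose $\rho_\varepsilon(\hat S)$, with the constant $A$ that belongs to smoothness $3$. If it does not exist, use the rule of Proposition 3. We work on the event (25).

Suppose the truth $S_0$ lies in $\mathcal E$. Then $\hat S$ exists. Since $\delta\le\varepsilon^{3/2}$, Lemma 3(ii) applies in both directions with smoothness $3$ and $\ell=\varepsilon^{1/3}$. The loss is $O(\varepsilon)$.

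Suppose $S_0\in\mathcal S_\alpha$. If $\hat S$ does not exist, the loss is $O(\delta^{2r(\alpha)})$ by the proof of Proposition 3. If it exists, apply Lemma 3(i) with $S=\hat S\in\mathcal S_3$, $\tilde S=S_0$ and $\ell=\delta^{2r_A}\ge\varepsilon$. Condition (14) holds because $\delta\le\varepsilon^{3/2}$ and $\varepsilon\ell^{3/2}=\delta^{2r_E+3r_A}\ge\delta$. So

$$\Pi_{S_0}(\rho_\varepsilon(\hat S))\ge\Pi^*_{\hat S}-C\delta^{2r_A}.$$

The second inequality in (26) holds for any two $\delta$-close members of $\mathcal S_\alpha$, and gives $\Pi^*_{\hat S}\ge\Pi^*_{S_0}-C\delta^{2r(\alpha)}$. The loss is therefore $O(\delta^{2r_A})$. ∎

### 4.4. Discussion

For $1/2\le\alpha\le1$, the efficient pairs form the segment from $(1/3,1/9)$ to $(1/5,1/5)$. A seller who shades her reserve by $\varepsilon$ pays about $\varepsilon$ when there is no ambiguity. In return, she limits to about $(T\varepsilon^2)^{-1/3}$ the mass of bidders whom undetected ambiguity can lead her to exclude. For $1<\alpha<3$ the frontier jumps: any improvement of $r_E$ beyond $r(\alpha)$ lowers $r_A$ from $\alpha/(2\alpha+3)$ to less than $1/(2\alpha+3)$.

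Very little ambiguity is needed for these effects. In Case A, $\sup_\gamma|\tilde D(\gamma)-\gamma|\lesssim\varepsilon\ell$, which is $T^{-2/5}$ at the minimax rate for $\alpha=1$. What the construction does need is a very uneven valuation density.

**Proposition 5.** *Let Assumptions 1 and 2 hold, and let $\alpha\ge1/2$ and $M'\ge1$. On the structures in $\mathcal S_\alpha$ with $1/M'\le f_0\le M'$, some rule has regret $O((\log T/T)^{1/3})$, with a constant that also depends on $M'$.*

*Proof.* Follow the proof of Lemma 3(i) with $a=1/2$ and $\ell=\lambda=t=\varepsilon=\delta^{2/3}$. The condition $\delta\le\varepsilon\ell^{2-a}$ now fails. It was used only through (15), in (20) and in Step 4.

Since $v'\asymp1$, we have $X\lesssim\gamma$. Restricting the integral for $\Delta(\gamma)$ to $[\gamma/4,\gamma/2]$ gives $\Delta(\gamma)\gtrsim\gamma$. So (19) improves to $Y\lesssim1$.

The bound in (20) becomes $\|\eta\|_{BV}\,\delta\sqrt\varepsilon/\gamma$, so the last term of (22) is $O(\delta/\sqrt\varepsilon)=O(\varepsilon)$. In Step 4, the interval $[\gamma+\lambda,1]$ contributes $O(\delta/\gamma)=O(\varepsilon)$. The conclusion of Lemma 3(i) thus holds with $\ell=\varepsilon$. Now argue as in Proposition 3, fitting within the restricted class. ∎

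The valuation density simulated by Aryal and Kim (2015) is bounded and is at least $0.2$, and their estimated $D$-function is a polynomial of fixed degree. Their favorable finding for the redundant model is consistent with Proposition 5 and with the last regime of (1).

## 5. Conclusion

We have determined, up to logarithms, the worst-case cost of learning a reserve price from maxmin bidders with CRRA utility. Allowing for ambiguity preserves the cube-root exponent if $\log D'$ is bounded in a Hölder norm of order at least three. Order one half is enough if the valuation density is also bounded above and away from zero. For orders below three and no bounds on the density, the exponent falls, further numbers of bidders do not restore it, and no rule has the optimal exponent both with and without ambiguity.

We leave two questions open. Our upper and lower bounds differ by the factor $(\log T)^{r(\alpha)}$, and we do not know in which regimes it is necessary. Our rules also search an infinite list of structures, so it would be useful to know whether a practical procedure, such as a Bayes action based on Bernstein polynomials of growing degree, attains the frontier of Proposition 4.
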